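# Permuted Linear Models with Rank-Deficient Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noiseless multivariate regression with shuffled rows is NP-hard. It is nevertheless solved by sorting leverage scores when the responses have the same rank as the design and the scores are distinct. We ask what it costs to lose $\delta$ units of rank. For every design with $n$ rows, we solve the problem in time $\exp(O(\delta\log^2 n)+\log^{O(1)}n)$, up to a polynomial in the input length. Under the exponential time hypothesis, the dependence on $\delta$ is optimal up to logarithmic factors in the exponent. The result follows from a general theorem: matching two symmetric matrices up to an unknown perturbation of bounded rank reduces to graph isomorphism in quasi-polynomial time. For designs in general position, we give a polynomial time algorithm for each fixed $\delta$, with no assumption on leverage scores. Finally, we show that arbitrary low-rank corruptions can be handled, whereas missing and repeated rows make the problem NP-hard already at $\delta=0$.

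## 1 Introduction

A linear model is usually fitted to pairs of covariates $a_i\in\mathbb R^d$ and responses $y_i\in\mathbb R^m$. This paper concerns the situation in which the pairing has been lost. Stacking the data as the rows of $A\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times m}$ gives the noiseless model

$$Y=\Pi^*AX^*, \tag{1}$$

where both the permutation matrix $\Pi^*$ and the matrix $X^*\in\mathbb R^{d\times m}$ are unknown. Call a permutation matrix $\Pi$ *feasible* if $Y=\Pi AX$ for some $X$. The task is to find a feasible $\Pi$, after which $X$ is obtained by linear algebra.

Pananjady, Wainwright and Courtade showed that this task is NP-hard [PWC18]. They also gave a polynomial time algorithm, LevSort, that works under two hypotheses [PWC17, Theorem 4]. The first is that the leverage scores are distinct. The second is a rank condition, whose role in their proof is to make the *corank*

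$$\delta:=\operatorname{rank}(A)-\operatorname{rank}(Y)$$

equal to zero. They left open whether the rank condition is necessary. Both of their motivating applications lead naturally to a small positive corank.

**Example 1 (Matching with lost attributes).** Two clouds of keypoints are related by a linear map, and each keypoint in the first cloud has $d$ attributes. If the map discards one direction, as an affine camera discards depth, then $\delta=1$, however large $d$ is.

**Example 2 (Anonymous sensors with too few rounds).** Unlabeled sensors report $m$ rounds of linear measurements of $d$ parameters. If $A$ and $X^*$ have full column rank, then $\delta=d-m$ is the number of rounds by which the data fall short of what LevSort needs.

Is the loss of one dimension already enough to make the problem NP-hard, or does the difficulty grow gradually with $\delta$? There is a reason to expect the former. At $\delta=0$ we ask whether two subspaces are equal up to a permutation, which is an isomorphism problem. At $\delta=1$ we ask whether one is contained in the other, as in subgraph isomorphism. The missing direction is an arbitrary vector, and it may change every leverage score. We show that the difficulty nonetheless grows gradually.

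Earlier worst-case algorithms have an exponent that grows with the rank $r$ of $A$. Guessing the partners of $r$ independent rows takes $n^r$ trials, and Hsu, Shi and Sun [HSS17] obtained an approximation scheme of similar cost for least squares. For Gaussian designs, lattice reduction recovers a fixed signal in polynomial time [HSS17, AHSS17]. Random designs are also the setting for results on uniqueness [UHV18] and on the statistical benefit of several responses [ZSL19].

Over finite fields, our problem is known as subcode equivalence or the permuted kernel problem, and it is NP-complete [BGK17, SBC22]. The case $\delta=0$ is code equivalence. It is at least as hard as graph isomorphism [PR97], and it reduces to graph isomorphism whenever orthogonal projectors exist [BDP+14, BOS19]. Approximate isomorphism has been studied in the Frobenius norm and in edit distance, with algorithms for inputs that themselves have low rank or low VC dimension [GRW18, DGNN26]. Here the inputs are arbitrary, and only their difference has low rank. We know of no earlier subexponential worst-case bound even for $\delta=1$ and $r=n/2$.

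### 1.1 Our contributions

We first reduce isomorphism up to a perturbation of rank $k$ to $n^{O(k\log n)}$ instances of graph isomorphism. This solves model (1) in quasi-polynomial time, for every design, whenever the corank is polylogarithmic. Second, for designs in general position we obtain running time $n^{3\delta}$ times a fixed polynomial, which removes both hypotheses of LevSort. Third, we show that distinct leverage scores alone do not suffice: under that hypothesis, the problem is as hard as graph isomorphism at corank two, and NP-hard when the corank is unrestricted. Last, we separate two models of outliers. Section 2 states the results and Section 3 proves them.

**Notation.** We identify a permutation $\pi$ of $[n]$ with the matrix $\Pi$ given by $(\Pi x)_i=x_{\pi(i)}$. We write $P_V$ for the orthogonal projector onto a subspace $V$, and $P_M$ for the projector onto the range of a matrix $M$. The leverage scores are $\ell(M)=\operatorname{diag}(P_M)$. The submatrices $M_K$, $M_{\cdot J}$ and $M_{KJ}$ keep the rows in $K$, the columns in $J$, and both, respectively. Inputs are rational, $L$ is their bit length, and $n\ge2$. Logarithms are natural, and $c$ denotes a universal constant.

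## 2 Main results

We treat in turn arbitrary designs, designs in general position, lower bounds, and outliers. All algorithms are deterministic.

### 2.1 An algorithm for arbitrary designs

For symmetric $n\times n$ matrices $P$ and $Q$, define

$$\mathcal S_k(P,Q)=\{\Pi:\operatorname{rank}(P-\Pi Q\Pi^\top)\le k\}.$$

To relate this set to model (1), note that the kernel of $P_U-P_V$ is $(U\cap V)\oplus(U^\perp\cap V^\perp)$. Hence

$$\operatorname{rank}(P_U-P_V)=\dim(U+V)-\dim(U\cap V). \tag{2}$$

Taking $U=\operatorname{range}(Y)$ and $V=\operatorname{range}(\Pi A)$ gives

$$\operatorname{rank}(P_Y-\Pi P_A\Pi^\top)=\delta+2\min_X\operatorname{rank}(Y-\Pi AX). \tag{3}$$

The set of feasible permutations is therefore $\mathcal S_\delta(P_Y,P_A)$.

An *isomorphism instance* consists of symmetric matrices $P',Q'$ and label matrices $\alpha',\beta'$, all with $n$ rows. Its solutions are the permutations satisfying $P'=\Pi Q'\Pi^\top$ and $\alpha'=\Pi\beta'$. This is the isomorphism problem for graphs with colored vertices and edges.

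**Theorem 1.** *Given symmetric matrices $P,Q$ and an integer $k\ge0$, one can construct at most $n^{ck\log n}$ isomorphism instances, each of size $\operatorname{poly}(L)$, whose solution sets have union exactly $\mathcal S_k(P,Q)$. The construction takes time $n^{ck\log n}\operatorname{poly}(L)$.*

Babai's theorem [Bab16, Hel17] states that isomorphism of colored graphs on $n$ vertices can be decided in time $\exp(O(\log^c n))$. Within the same time, one obtains an isomorphism, if there is one, and generators of the automorphism group. Together with identity (3), this gives the following.

**Corollary 1.** *For every input $(A,Y)$ of corank $\delta\ge0$, one can find a feasible permutation or determine that none exists in time*

$$\exp\big(O(\delta\log^2n+\log^cn)\big)\operatorname{poly}(L).$$

*Within the same time, one can describe the entire feasible set as a union of cosets, and so decide whether $\Pi^*$ is identifiable.*

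In particular, the problem with polylogarithmic corank is not NP-hard unless all of NP has quasi-polynomial time algorithms. When $\delta=0$, there is a single instance $(P_Y,P_A)$, and LevSort solves it by comparing diagonals if their entries are distinct.

### 2.2 Polynomial time for designs in general position

Let $A$ have rank $r$, and let $0\le s\le n-r$. We say that $A$ has *defect at most $s$* if every $r+s$ of its rows have rank $r$. Equivalently, no nonzero vector in its range vanishes on $r+s$ coordinates. Defect zero means that the rows are in general position.

**Theorem 2.** *Given $s$ and an input $(A,Y)$ of corank $\delta\ge0$ in which $A$ has defect at most $s$, one can find a feasible permutation or determine that none exists in time $n^{3(\delta+s)}\operatorname{poly}(L)$.*

The guarantee holds for every $X^*$, including one chosen adversarially after seeing $A$. It goes beyond LevSort even when $\delta=s=0$, since all leverage scores may be tied.

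The algorithm uses only field operations and equality tests, so it also applies to real inputs in exact arithmetic. For example, the design of trigonometric regression of degree $p<n/2$ on $n$ equispaced points is in general position, and all its leverage scores are equal.

### 2.3 Necessity of a rank condition

The next result shows that the rank condition cannot simply be deleted from the guarantee for LevSort, even if one changes the algorithm.

**Theorem 3.** *Restrict attention to inputs for which each of $\ell(A)$ and $\ell(Y)$ has distinct entries.*

*(a) Graph isomorphism reduces in polynomial time to deciding feasibility with $\delta=2$.*

*(b) With $\delta$ unrestricted, deciding feasibility is NP-hard, even if $m=1$ and $A$ is in general position. Under the exponential time hypothesis, no algorithm decides these instances in time $2^{o(\delta)}\exp(\log^{O(1)}L)$.*

Since a proposed solution can be checked, the same bounds apply to finding a solution when one is promised to exist. Part (a) shows that the hypothesis on the defect in Theorem 2 cannot be replaced by distinctness of the leverage scores, unless graph isomorphism is in P. Part (b) shows that the dependence on $\delta$ in Corollary 1 and Theorem 2 is optimal up to logarithmic factors in the exponent.

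### 2.4 Two models of outliers

Consider first the model $Y=\Pi^*AX^*+W$, where $W$ is an arbitrary matrix of rank at most $t$. This covers $t$ corrupted responses, $t$ corrupted attributes, or $t$ hidden factors that affect every entry. The corank may now be negative.

Consider also the clustering model of [PWC17], namely $Y=D^*AX^*$, where $D^*\in\{0,1\}^{n\times n}$ has a single one in each row. This allows rows of $A$ to be omitted or repeated.

**Theorem 4.** *(a) Given $t$, put $k=\max\{\delta+2t,0\}$. One can find $(\Pi,X)$ with $\operatorname{rank}(Y-\Pi AX)\le t$, or determine that no such pair exists, in time $\exp(O(k\log^2n+\log^cn))\operatorname{poly}(L)$.*

*(b) Deciding whether the clustering model has a solution is NP-hard, even if $d=m$ and both $A$ and $Y$ have full column rank.*

The permutation and clustering models satisfy the same denoising bounds in [PWC17]. At corank zero, however, the first is solvable in quasi-polynomial time and the second is NP-hard.

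## 3 Proofs

Both algorithms rest on one construction, which we describe first. Empty matrices are allowed throughout.

A *seed* consists of sets $I\subseteq\Lambda\subseteq[n]$ and an injection $\phi:\Lambda\to[n]$ such that $P_{II}-Q_{\phi(I)\phi(I)}$ is invertible. Here $\phi(I)$ inherits its ordering from $I$. Put

$$C=(P_{II}-Q_{\phi(I)\phi(I)})^{-1},\qquad F=P_{\cdot I},\qquad G=Q_{\cdot\phi(I)},$$

and note that $C$ is symmetric. Define a map on pairs of vectors by

$$\Phi(x,x')=(Px-Fw,\;Qx'-Gw),\qquad\text{where } w=C(F^\top x-G^\top x').$$

The seed is *valid for $\Pi$* if $\pi$ extends $\phi$ and $|I|$ equals the rank of $E:=P-\Pi Q\Pi^\top$. A symmetric matrix of rank $h$ has an invertible principal submatrix of order $h$. Thus every $\Pi$ has a valid seed, and $\Lambda$ may be any superset of the resulting $I$.

**Lemma 1.** *Suppose that the seed is valid for $\Pi$, and let $T=P-FC(F-\Pi G)^\top$. Then*

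$$E=(F-\Pi G)C(F-\Pi G)^\top, \tag{4a}$$

$$T=\Pi Q\Pi^\top-\Pi GC(F-\Pi G)^\top, \tag{4b}$$

$$T-T^\top=FC(\Pi G)^\top-\Pi GCF^\top. \tag{4c}$$

*Moreover, if $x=\Pi x'$, then $\Phi(x,x')=(Tx,\Pi^\top Tx)$.*

*Proof.* We have $E_{\cdot I}=F-\Pi G$ and $E_{II}=C^{-1}$. Since $\operatorname{rank}(E)=|I|$, the Schur complement of $E_{II}$ vanishes, which is (4a). Equation (4b) follows from (4a), and (4c) follows from the definition of $T$. If $x=\Pi x'$, then $w=C(F-\Pi G)^\top x$. The two expressions for $T$ then give $Tx=Px-Fw=\Pi(Qx'-Gw)$. ∎

Thus $\Phi$ can be computed without knowing $\Pi$, and it sends any pair of vectors matched by $\Pi$ to another such pair.

### 3.1 Proof of Theorem 1

Equation (4a) is not an isomorphism condition, because its cross terms contain a single factor of $\Pi$. We show that a small seed partitions the indices so that $T$ is symmetric on vectors summing to zero over each class. This symmetry will let us eliminate the cross terms.

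For an $n\times n$ matrix $T$ and $J\subseteq[n]$, define

$$\mathcal D_J=\{e_i-e_l:\ i\ne l,\ T_{ij}=T_{lj}\text{ for all }j\in J\},\qquad \mathcal W_J=\operatorname{span}\mathcal D_J.$$

**Lemma 2.** *For every $n\times n$ matrix $T$, there is a set $J$ with $|J|\le48\operatorname{rank}(T-T^\top)\log n$ such that $x^\top(T-T^\top)y=0$ for all $x,y\in\mathcal W_J$.*

The lemma is proved in Section 3.1.3.

#### 3.1.1 Construction of the instances

Enumerate all sets $I,J,K$ with $|I|,|K|\le k$ and $|J|\le96k\log n$, together with all maps $\phi$ that form a seed on $\Lambda=I\cup J\cup K$. There are at most $(n^2+1)^{2k+96k\log n}$ choices. For each choice, perform the following steps.

**(i)** For $j\in J$, let the $j$th columns of $\alpha$ and $\beta$ be the two components of $\Phi(e_j,e_{\phi(j)})$. Discard the choice unless $\alpha=\Pi_0\beta$ for some permutation $\Pi_0$, and fix one such $\Pi_0$.

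**(ii)** Let $H_\alpha$ be the projector that averages a vector over each class of equal rows of $\alpha$, and define $H_\beta$ likewise. Put

$$\tilde F=F-H_\alpha F,\qquad \tilde G=G-H_\beta G,\qquad B=H_\alpha F-\Pi_0H_\beta G,\qquad B'=\Pi_0^\top B.$$

**(iii)** Discard the choice unless the rows of $\tilde F_K$ form a basis of the row space of $\tilde F$, and the matrix $\Sigma:=\tilde G_{\phi(K)}C\tilde F_K^\top$ is symmetric. Write $\tilde F=R\tilde F_K$ and put $M=R\Sigma R^\top$.

**(iv)** Output the instance

$$\begin{aligned}
P'&=P-(\tilde F+B)C(\tilde F+B)^\top+2M, & \alpha'&=[\,\alpha,\ R\Sigma\,],\\
Q'&=Q+\tilde GC\tilde G^\top-B'C\tilde G^\top-\tilde GCB'^\top, & \beta'&=[\,\beta,\ \tilde GC\tilde F_K^\top\,].
\end{aligned}$$

These steps involve sorting and a bounded number of matrix operations, so they take polynomial time for each choice.

#### 3.1.2 Correctness

Let $\Pi$ be any permutation with $\alpha=\Pi\beta$. It pairs the classes of $\alpha$ and $\beta$ in the same way as $\Pi_0$, so $H_\alpha\Pi=\Pi H_\beta=\Pi_0H_\beta$. The rows of $B$ are constant on each class of $\alpha$. Consequently,

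$$B=\Pi B',\qquad (I_n-H_\alpha)\Pi G=\Pi\tilde G,\qquad F-\Pi G=(\tilde F+B)-\Pi\tilde G. \tag{5}$$

Suppose further that $\alpha'=\Pi\beta'$. Then

$$\Pi\tilde GC\tilde F^\top=\Pi\tilde GC\tilde F_K^\top R^\top=R\Sigma R^\top=M,$$

and $M$ is symmetric. Expanding with the help of (5), we obtain

$$(F-\Pi G)C(F-\Pi G)^\top=(\tilde F+B)C(\tilde F+B)^\top-2M+\Pi(Q'-Q)\Pi^\top.$$

Hence every permutation that respects the labels satisfies

$$P'-\Pi Q'\Pi^\top=P-\Pi Q\Pi^\top-(F-\Pi G)C(F-\Pi G)^\top. \tag{6}$$

**Every solution lies in $\mathcal S_k(P,Q)$.** For a solution of any output instance, the left side of (6) is zero. Therefore $P-\Pi Q\Pi^\top$ has rank at most $|I|\le k$.

**Every member of $\mathcal S_k(P,Q)$ solves some instance.** Fix $\Pi\in\mathcal S_k(P,Q)$, and take $\phi$ to be the restriction of $\pi$ throughout. Choose $I$ so that the seed is valid. This determines $T$, and (4c) gives $\operatorname{rank}(T-T^\top)\le2k$. Choose $J$ by Lemma 2. Since $e_j=\Pi e_{\phi(j)}$, Lemma 1 gives $\alpha=T_{\cdot J}=\Pi\beta$, so step (i) succeeds.

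The matrix $I_n-H_\alpha$ is the projector onto $\mathcal W_J$. Multiply (4c) by it on both sides. Lemma 2 and (5) show that

$$M^*:=\Pi\tilde GC\tilde F^\top=\tilde FC(\Pi\tilde G)^\top,$$

so that $M^*$ is symmetric. Choose $K$ to index a row basis of $\tilde F$. Then $\Sigma=M^*_{KK}$ is symmetric, and step (iii) succeeds. Comparing the columns indexed by $K$ in the two expressions for $M^*$ gives

$$\Pi\tilde GC\tilde F_K^\top=R\tilde F_KC\tilde G_{\phi(K)}^\top=R\Sigma^\top=R\Sigma.$$

Thus $\alpha'=\Pi\beta'$. Equations (6) and (4a) now give $P'=\Pi Q'\Pi^\top$. ∎

#### 3.1.3 Proof of Lemma 2

The argument is modeled on the greedy construction of a logarithmic dominating set in a tournament (see [MV88]), and on the related protocol of Yannakakis [Yan91]. The objects to be dominated here are linearly independent tuples.

Let $\omega(x,y)=x^\top Ty-y^\top Tx$, and let $\rho(J)$ be the rank of this alternating form on $\mathcal W_J$. We prove the following claim:

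> If $\rho:=\rho(J_0)>0$, then adding at most $12\rho\log n$ indices to $J_0$ yields a set $J$ with $\rho(J)<3\rho/4$.

The lemma follows by starting from the empty set, iterating, and summing a geometric series.

Let $\mathcal N$ be the radical of $\omega$ on $\mathcal W_{J_0}$. Then $\omega$ induces a nondegenerate form on the $\rho$-dimensional space $\mathcal W_{J_0}/\mathcal N$, and $\rho\ge2$. Put $q=\lceil3\rho/4\rceil\le\rho$. For $J\supseteq J_0$, let $\mathcal F(J)$ be the set of $n\times q$ matrices whose columns belong to $\mathcal D_J$ and are independent modulo $\mathcal N$. This set has at most $n^{2q}$ elements, and it can only shrink as $J$ grows.

Suppose that $\mathcal F(J)$ is nonempty. For $Z,Z'\in\mathcal F(J)$, the values of $\omega$ on pairs of their columns form the matrix

$$Z^\top TZ'-(Z'^\top TZ)^\top.$$

Extending each set of columns to a basis modulo $\mathcal N$ exhibits this as a $q\times q$ submatrix of an invertible $\rho\times\rho$ matrix. Its rank is therefore at least $2q-\rho\ge2q/3$. If $\nu(Z,Z')$ denotes the number of nonzero columns of $Z^\top TZ'$, then

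$$\nu(Z,Z')+\nu(Z',Z)\ge2q/3.$$

Draw $Z$ and $Z'$ independently and uniformly from $\mathcal F(J)$. By symmetry, $\mathbb E\,\nu(Z,Z')\ge q/3$. Averaging over $Z'$ and its columns, we find a fixed vector $y=e_j-e_{j'}$ such that $Z^\top Ty\ne0$ for at least one third of the matrices $Z\in\mathcal F(J)$.

Each such $Z$ has a column $e_i-e_l$ with $T_{ij}\ne T_{lj}$ or $T_{ij'}\ne T_{lj'}$. It follows that

$$|\mathcal F(J\cup\{j,j'\})|\le\tfrac23|\mathcal F(J)|.$$

After at most $2q\log n/\log(3/2)+1\le6\rho\log n$ such steps, each adding two indices, the set $\mathcal F(J)$ is empty. The image of $\mathcal W_J$ modulo $\mathcal N$ then has dimension at most $q-1$. Hence $\rho(J)\le q-1<3\rho/4$, as claimed. ∎

### 3.2 Proof of Theorem 2

Put $\kappa=\delta+s$ and $z=r+s$. We use individualization and refinement, a standard method in graph isomorphism (see, e.g., [Bab80]), with $\Phi$ in place of the adjacency matrices. The following lemma shows that refinement separates almost all indices.

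**Lemma 3.** *Let $V\subseteq\mathbb R^n$ have dimension $r$, and suppose that no nonzero vector in $V$ vanishes on $z$ coordinates, where*

$$2\kappa+3\le z\le n-2\kappa-2. \tag{7}$$

*Consider a partition of $[n]$ into $g$ classes, at least $2\kappa+3$ of which are singletons. Let $\mathcal H$ be the space of vectors that are constant on each class. If $T\mathcal H\subseteq\mathcal H$ for some $T$ with $\operatorname{rank}(T-P_V)\le\delta$, then $g\ge n-\kappa$.*

We first deduce the theorem.

**Case 1: condition (7) fails.** Any instance can be solved in time $n^r\operatorname{poly}(L)$ as follows. Fix $r$ independent rows of $A$ and try all choices of their partners in $Y$. Each choice determines $AX$, whose rows we compare with those of $Y$ as multisets. This suffices if $z\le2\kappa+2$.

Otherwise $z\ge n-2\kappa-1$. A permutation is feasible exactly when $\operatorname{range}(A)^\perp\subseteq\Pi^\top\operatorname{range}(Y)^\perp$. This is an instance whose design has rank $n-r+\delta\le3\kappa+1$, so the same enumeration suffices.

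**Case 2: condition (7) holds.** Set $P=P_Y$ and $Q=P_A$. For each $I$ of size $\delta$, fix one superset $\Lambda$ of size $2\kappa+3$, and enumerate all seeds on it.

For each seed, maintain two ordered partitions $(S_a)$ and $(S'_a)$ of $[n]$. Initially, pair $\{j\}$ with $\{\phi(j)\}$ for each $j\in\Lambda$, and pair the complement of $\Lambda$ with that of $\phi(\Lambda)$. Repeat the following steps until no class splits.

1. Compute $\Phi(\mathbf 1_{S_a},\mathbf 1_{S'_a})$ for every $a$.
2. In the first partition, give index $i$ a signature consisting of its class number and the $i$th entries of all the first components. Do the same in the second partition with the second components.
3. Discard the seed if the two multisets of signatures differ. Otherwise split both partitions by signature, and pair the classes with equal signatures.

There are at most $n$ rounds. Each takes polynomial time, since $\Phi$ is applied only to binary vectors. If at least $n-\kappa$ classes result, test for feasibility every permutation that maps each $S_a$ onto $S'_a$. There are $\prod_a|S_a|!\le(\kappa+1)!$ of these. The total number of tests is at most

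$$\binom n\delta n^{2\kappa+3}(\kappa+1)!\le n^{3\kappa+4}.$$

Now let $\Pi$ be feasible. By (3), one of the enumerated seeds is valid for $\Pi$. For this seed, Lemma 1 and induction give $\mathbf 1_{S_a}=\Pi\mathbf 1_{S'_a}$ in every round, so the seed is never discarded. At termination, each vector $T\mathbf 1_{S_a}$ is constant on classes. By (4b), Lemma 3 applies with $V=\operatorname{range}(\Pi A)$. Hence there are at least $n-\kappa$ classes, and $\Pi$ is among the permutations tested. ∎

#### 3.2.1 Proof of Lemma 3

Let $a=\dim(V\cap\mathcal H)$. The matrices $P_V$ and $T$ agree on a subspace of $\mathcal H$ of codimension at most $\delta$, and they map that subspace into $V\cap\mathcal H$. Thus $\dim(P_V\mathcal H)\le a+\delta$. The orthogonal complement of $P_V\mathcal H$ within $V$ is $V\cap\mathcal H^\perp$, so

$$\dim(V\cap\mathcal H^\perp)\ge r-a-\delta=z-a-\kappa. \tag{8}$$

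Write the class sizes as $1+x_1\ge\dots\ge1+x_g$. The last $2\kappa+3$ of the integers $x_i$ are zero. Our goal is to show that $\sum_ix_i\le\kappa$.

**The largest classes.** If $a\ge1$, some nonzero vector in $V\cap\mathcal H$ vanishes on the $a-1$ largest classes. These classes therefore contain at most $z-1$ indices, that is,

$$\sum_{i\le a-1}x_i\le z-a. \tag{9}$$

Put $b=a+\kappa+1$. We must have $b\le g$. Otherwise $a\ge g-\kappa\ge1$, and the $a-1$ largest classes omit at most $\kappa+1$ classes, all singletons. This gives $n-\kappa-1\le z-1$, contrary to (7).

**The smallest classes.** We claim that the $b$ smallest classes contain more than $z$ indices. If not, enlarge their union to a set $S$ of size $z$. Vectors in $\mathcal H^\perp$ sum to zero over each class, so their restrictions to $S$ lie in a space of dimension $z-b=z-a-\kappa-1$. By (8), some nonzero vector in $V$ then vanishes on $S$, a contradiction. With $u=g-b$, the claim reads

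$$\sum_{i>u}x_i\ge z-a-\kappa. \tag{10}$$

Since $z\ge2\kappa+3$, the claim also forces $b>2\kappa+3$. Thus $a\ge\kappa+3$, and (9) applies.

**Comparison.** The sum in (10) has at most $b-(2\kappa+3)=a-\kappa-2$ nonzero terms. By monotonicity, $\sum_{i\le a-\kappa-2}x_i\ge z-a-\kappa$. Subtracting this from (9) gives

$$x_{a-\kappa-1}+\dots+x_{a-1}\le\kappa.$$

There are $\kappa+1$ terms here, so $x_{a-1}=0$. Inequality (9) now bounds the full sum:

$$n-g=\sum_ix_i\le z-a. \tag{11}$$

By (7) and (11), we have $u\ge n-z-\kappa-1\ge\kappa+1$. By (10) and (11), we have $\sum_{i\le u}x_i\le\kappa$. Hence $x_u=0$, and the full sum is at most $\kappa$. ∎

### 3.3 Proof of Theorem 3

#### 3.3.1 Proof of part (a)

We use a variant of the graph encoding of Petrank and Roth [PR97]. For a simple graph $\Gamma$ on $[N]$, let $A(\Gamma)$ have the rows $e_i$ and $2e_i$ for each vertex $i$, and the row $e_i+e_j$ for each edge $\{i,j\}$.

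**Lemma 4.** *Let $\Gamma_1,\Gamma_2$ be graphs on $[N]$.*

*(i) There is an invertible $X$ such that every row of $A(\Gamma_2)$ is a row of $A(\Gamma_1)X$ if and only if $\Gamma_2$ is isomorphic to a subgraph of $\Gamma_1$.*

*(ii) If $\Gamma_1$ is connected, so is the graph formed by the nonzero entries of $P_{A(\Gamma_1)}$.*

*Proof.* (i) The only rows of $A(\Gamma_1)$ whose doubles are also rows are the $e_i$. Thus $X^{-1}$ permutes the $e_i$, and it must then send edge rows to edge rows. The converse is immediate.

(ii) Suppose that the projector is block diagonal for a partition $(S,S^c)$. Its kernel is the space of linear dependencies among the rows, and it is preserved by zeroing the coordinates outside $S$. Each minimal dependent set therefore lies within one part. The sets $\{e_i,2e_i\}$ and $\{e_i,e_j,e_i+e_j\}$ are minimal dependent sets, and they link all the rows. Hence one part is empty. ∎

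It suffices to reduce from isomorphism of connected graphs $\Gamma_1,\Gamma_2$ with $N\ge3$ vertices and equally many edges. Let $b$ be the number of rows of each $A(\Gamma_h)$, and put $\mu=8b+1$ and $n=\mu b$. Let $Z_h\subseteq\mathbb R^n$ be the range of the block diagonal matrix $I_\mu\otimes A(\Gamma_h)$.

For nonzero vectors $v\in Z_1^\perp$ and $u\in Z_2$, to be chosen below, take $A$ and $Y$ with

$$\operatorname{range}(A)=Z_1+\operatorname{span}(v),\qquad\operatorname{range}(Y)=Z_2\cap u^\perp.$$

The corank is two. If the graphs are isomorphic, then $Z_2=\Pi Z_1$ for some $\Pi$, and this $\Pi$ is feasible.

Conversely, let $\Pi$ be feasible. Then $Z_2\cap\Pi Z_1$ has codimension at most two in each of these spaces. By (2), the matrix $P_{Z_2}-\Pi P_{Z_1}\Pi^\top$ has rank at most four. Its row space is spanned by four of its rows, each with at most $2b$ nonzero entries. It therefore has at most $8b$ nonzero columns.

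Consequently, the two projectors agree on all columns belonging to some diagonal block of $P_{Z_2}$. By Lemma 4(ii), this block is a connected component of both support graphs. Hence $P_{A(\Gamma_2)}$ and $P_{A(\Gamma_1)}$ agree up to a simultaneous permutation of rows and columns. This means that $A(\Gamma_2)=\Pi'A(\Gamma_1)X$ for some permutation $\Pi'$ and invertible $X$. By Lemma 4(i) and the equality of the edge counts, the graphs are isomorphic.

**Making the leverage scores distinct.** Let $p=\operatorname{diag}(P_{Z_1})$, so that $\ell(A)_i=p_i+v_i^2/\|v\|_2^2$. For each $i\ne j$, we need

$$(p_i-p_j)\|v\|_2^2+v_i^2-v_j^2\ne0.$$

None of these quadratic forms vanishes identically on $Z_1^\perp$. If $p_i\ne p_j$, evaluate the form at a nonzero $v$ with $v_i=v_j=0$. If $p_i=p_j$, identical vanishing would put $e_i+e_j$ or $e_i-e_j$ in $Z_1$. This is impossible, since every nonzero vector in $Z_1$ has two nonzero entries with ratio two.

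Now fix the coordinates of $v$ in a rational basis one at a time, choosing values in $\{0,\dots,n^2\}$ so that no polynomial becomes identically zero. This is possible because each polynomial excludes at most two values at each step.

The same argument produces $u\in Z_2$, using $\ell(Y)_i=(P_{Z_2})_{ii}-u_i^2/\|u\|_2^2$. Here $e_i\pm e_j\notin Z_2^\perp$ because no two rows of $I_\mu\otimes A(\Gamma_2)$ agree up to sign. ∎

#### 3.3.2 Proof of part (b)

As in [PWC18], we reduce from Partition, but we add offsets that separate the leverage scores. Given positive integers $a_1,\dots,a_N$ with sum $S$, the question is whether $\sum_i\epsilon_ia_i=0$ for some signs $\epsilon_i$.

Put $\lambda=10NS$ and $\tau=2\lambda^2\sum_{i=1}^Ni^2$. Define vectors of length $n=2N+1$ by

$$y_0=\tau,\qquad y_{i,\pm}=\lambda i\pm1,\qquad w_0=-1,\qquad w_{i,\pm}=\lambda i\pm a_i.$$

Take $Y=y$ and $\operatorname{range}(A)=w^\perp$, so that $\delta=2N-1$. Since $w$ has no zero entry, $A$ is in general position. The leverage scores are $y_j^2/\|y\|_2^2$ and $1-w_j^2/\|w\|_2^2$, and they are distinct within each list. A permutation is feasible exactly when $\langle y,\Pi w\rangle=0$.

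If $y_0$ is not paired with $w_0$, the inner product is at least $2\tau-(\lambda N+1)>0$. So these entries must be paired, and the other products must sum to $\tau$.

Suppose that the remaining entries $(i,\pm)$ of $y$ are paired with entries $(i',\pm)$ of $w$. Summing over the $2N$ pairs, the terms containing $\lambda^2$ contribute

$$\lambda^2\sum ii'=\tau-\frac{\lambda^2}{2}\sum(i-i')^2.$$

The other terms have total absolute value at most $\lambda(2NS+2N^2)+2S<\lambda^2/2$. Hence $i=i'$ in every pair. The inner product then equals $2\sum_i\epsilon_ia_i$, where $\epsilon_i$ records whether the two entries with index $i$ are swapped. Feasibility is therefore equivalent to the Partition instance.

By the sparsification lemma [IPZ01] and the standard reduction from 3-SAT, the exponential time hypothesis rules out time $2^{o(N)}$ for Partition with $N$ integers of $O(N)$ bits. For those inputs $L=\operatorname{poly}(N)$, which gives the last assertion. ∎

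### 3.4 Proof of Theorem 4

For part (a), identity (3) shows that the admissible permutations are exactly those in $\mathcal S_{\delta+2t}(P_Y,P_A)$. This set is empty if $\delta+2t<0$. Otherwise apply Theorem 1 and Babai's theorem. Given $\Pi$, the choice $X=(\Pi A)^\dagger Y$ minimizes the rank of the residual, because its residual is a projection of every other residual.

For part (b), let $\Gamma_1$ be a graph with $N\ge3$ vertices and at least $N$ edges, and let $\Gamma_2$ be the $N$-cycle. Take $A=A(\Gamma_1)$. Obtain $Y$ from $A(\Gamma_2)$ by repeating a row until $Y$ and $A$ have equally many rows. Both matrices have full column rank, so $Y=DAX$ forces $X$ to be invertible. By Lemma 4(i), a solution exists exactly when $\Gamma_1$ has a Hamiltonian cycle. ∎

## 4 Discussion

The corank governs how far the noiseless problem lies from graph isomorphism. Two directions remain open.

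### 4.1 Exact complexity at fixed corank

For fixed $\delta\ge1$, the reduction in Theorem 1 takes quasi-polynomial time. We do not know whether it can be made polynomial for all designs. The logarithmic seed size comes from Lemma 2, which applies $\Phi$ for only one round. Theorem 2 avoids it by iterating $\Phi$, but needs a bound on the defect. For designs in general position, it is also open whether $n^{3\delta}$ can be replaced by a function of $\delta$ alone.

### 4.2 Dense noise

Both algorithms depend on exact equalities. Theorem 4 allows corruptions of any magnitude provided that their rank is small, but it gives no useful guarantee for Gaussian noise in high dimensions. A stable version would need a well-conditioned seed and a form of Lemma 2 for approximately equal entries.
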